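\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Markov Bases for the Subtable Sum Problem in Multi-way
Contingency Tables: Degree Four, Six or Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a common effect for an arbitrary set $S$ of cells is added
to a hierarchical model for a multi-way contingency table. The
conditional test of the enlarged model requires moves connecting the
tables with given margins and a given sum over $S$. For every
hierarchical model, and every choice of the variables on which $S$ may
depend, we determine the largest degree of the moves needed when this
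sum is not extreme, that is, when the conditional estimate of the effect
is finite. The answer is always four, six or infinity, and it is read
off from a simple reduction of the generating class. In the finite
cases we give an explicit Markov basis. In particular, under
conditional independence moves of degree at most six connect every
non-extreme fiber, for every $S$ and every table size. In the infinite
case the degree stays unbounded even if the sum is far from extreme and
is fixed only approximately.
\end{abstract}

\section{Introduction}

This paper concerns log-linear models in which the cells of a subtable
$S$ share one additional parameter. Examples are an agreement effect
of two raters common to several populations, an odds ratio common to
several $2\times2$ tables, and a block or change-point effect in a
stratified table.

Such a model can be tested without a large sample approximation by
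conditioning on its sufficient statistic. The Markov chain Monte Carlo
method of \citet{DS} samples from the conditional distribution, provided
that we know moves which connect the fiber of the observed table. For
a decomposable model without a subtable effect, moves of degree two
suffice \citep{Dobra}. Fixing the sum over $S$ destroys this property,
and finding the additional moves is the \emph{subtable sum problem}.

For two-way tables, \citet{HTYsub} characterized the subtables for which
moves of degree two still form a Markov basis, and \citet{OH} studied
the corresponding Gr\"obner bases. \citet{HTY} obtained a Markov basis
of degree four when $S$ is the diagonal, and \citet{OT} extended it to
block diagonal sets. \citet{HST} combined Markov bases of such models
along decompositions of a multi-way model. In their concluding remarks,
\citet{HTY} left open both the case of a general $S$ and the extension
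to higher dimensional tables.

We treat the two questions together. One obstacle is present from the
start. If the sum over $S$ is zero, the cells of $S$ are structural
zeros, and these force moves of arbitrarily large degree already in
two-way tables \citep{AT}. In such a fiber, however, the sum is extreme
and the effect has no finite estimate. We ask for which models large
moves are needed \emph{only} in the extreme fibers.

Theorem \ref{thm:main} answers this for all hierarchical models and
gives the exact degree. Its positive part rests on Theorem
\ref{thm:basis}, an explicit Markov basis for conditional independence
with an arbitrary subtable effect. Its negative part is Theorem
\ref{thm:unbounded}. Large moves are expected for non-decomposable
models \citep{DS,DO}, but we find that they are also unavoidable for
models as simple as the complete independence of three variables.

The proof of Theorem \ref{thm:basis} represents tables as perfect
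matchings with a prescribed number of red edges. \citet{Kar}
characterized when such a matching exists in a complete bipartite graph.
\citet{EHW} combine shortcuts of alternating cycles with cancelling
weights to find such matchings in dense graphs. We use the same device
to connect the matchings, within the distance reduction argument of
\citet{TA}.

Section \ref{sec:models} defines the models and states the main theorem.
Section \ref{sec:prelim} translates tables into matchings. Conditional
independence is treated in Section \ref{sec:basis} and general
hierarchical models in Section \ref{sec:general}. Sections
\ref{sec:examples} and \ref{sec:remarks} contain examples and remarks.

\section{Hierarchical models with a common subtable effect}
\label{sec:models}

Let $V$ be a finite set of variables, each with a finite set of levels.
A cell is a vector $i=(i_v)_{v\in V}$ of levels, and a table $x$ assigns
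a non-negative integer to each cell. A hierarchical model is given by a
family $\Delta$ of pairwise incomparable subsets of $V$ with union $V$,
called \emph{generators}.

Fix a set $T\subseteq V$ which is contained in no generator. A
\emph{$T$-subtable} is a set $S$ of cells such that membership of $i$ in
$S$ depends only on $i_T$. For $T=V$ this is no restriction. We
consider the model
\begin{equation}\label{eq:model}
\log p(i)=\sum_{F\in\Delta}\alpha_F(i_F)+\gamma\,1_S(i).
\end{equation}
If $T$ were contained in a generator, the last term would be redundant.

The sufficient statistic consists of the $F$-marginal tables for
$F\in\Delta$, which we call the \emph{margins}, and of
$x_S=\sum_{i\in S}x(i)$. A \emph{fiber} is the set of tables with a
given sufficient statistic. A \emph{move} is an integer array $z$ with
zero margins and $z_S=0$. The \emph{degree} of an array with zero
margins is $|z|/2$, where $|\cdot|$ is the $L_1$-norm. A set of moves
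\emph{connects} a fiber if any two of its tables are joined by a
sequence of tables of the fiber whose consecutive differences belong, up
to sign, to the set. A \emph{Markov basis} is a finite set of moves
connecting every fiber.

We call the fiber of $x$ \emph{non-extreme} if there are tables $y,y'$
with the margins of $x$ such that $y_S<x_S<y'_S$. Given the margins,
(\ref{eq:model}) is a one-parameter exponential family with statistic
$x_S$. Hence the fiber is non-extreme exactly when the conditional
likelihood of $\gamma$ has a unique finite maximizer.

Let $D(\Delta,T)$ be the least $d$ such that, for all sets of levels and
all $T$-subtables, the moves of degree at most $d$ connect every
non-extreme fiber. Put $D(\Delta,T)=\infty$ if there is no such $d$.

For $U\subseteq V$ let $\Delta|_U$ consist of the maximal sets among
$F\cap U$, $F\in\Delta$. Starting from $U=V$, repeatedly delete from
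$U$ a variable which is not in $T$ and lies in only one generator of
$\Delta|_U$. A deletable variable stays deletable when others are
deleted, so the result does not depend on the order. We call the final
$\Delta|_U$ the \emph{core} of $(\Delta,T)$. This is the selective
reduction of hypergraphs studied by \citet{TY}. The core has at least
two generators, and for $T=V$ it is $\Delta$ itself.

\begin{theorem}\label{thm:main}
For every hierarchical model $\Delta$ and every set $T$ contained in no
generator,
\[
D(\Delta,T)=
\begin{cases}
4&\text{if the core consists of two disjoint generators},\\
6&\text{if the core consists of two intersecting generators},\\
\infty&\text{if the core has at least three generators}.
\end{cases}
\]
\end{theorem}

\section{Preliminaries on tables and matchings}
\label{sec:prelim}

In this section and the next, $\Delta=\{F_1,F_2\}$ and $S$ is arbitrary.
Call the level combinations of $F_1\setminus F_2$, $F_2\setminus F_1$
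and $F_1\cap F_2$ rows, columns and strata. A table is then a stack of
$K$ two-way tables, each with fixed row sums and column sums. If
$F_1\cap F_2=\emptyset$, then $K=1$.

Fix the margins. In each stratum take as many copies of each row and
each column as its sum prescribes, and join every row copy to every
column copy. Let $G$ be the disjoint union of these complete bipartite
graphs. An edge $e$ is \emph{red}, with weight $w(e)=1$, if its cell is
in $S$. Otherwise it is \emph{blue}, with $w(e)=0$.

A perfect matching $M$ of $G$ gives a table $x$ by counting edges, and
$w(M)=x_S$. Any two tables $x,y$ with the given margins come from
perfect matchings $M,N$ with $|M\setminus N|=|x-y|/2$. To see this,
represent $\min(x,y)$ by a partial matching and extend it in two ways.

An \emph{exchange} replaces some edges of a perfect matching by other
edges covering the same vertices. Its degree is the number of edges
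replaced, and its weight is the resulting change of $w$. It is
\emph{neutral} if its weight is zero. A \emph{switch} is an exchange of
degree two.

The union of two perfect matchings $M,N$ consists of common edges and of
disjoint alternating cycles of length at least four, which we call the
cycles of $(M,N)$. Our measure of distance is
\[
\Phi(M,N)=2|M\setminus N|-(\text{number of cycles}).
\]
It is non-negative and vanishes only for $M=N$.

\begin{lemma}\label{lem:phi}
Each of the following exchanges on $M$ or on $N$ decreases $\Phi$:
\begin{enumerate}
\item[(i)] a switch of two edges of the same cycle;
\item[(ii)] an exchange which uses only vertices of one or two cycles
and creates a common edge.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the cycle splits into two parts, each of which is a cycle or a
common edge. In (ii) let the cycles concerned contain $d\ge2$ edges of
$M$. Their vertices contribute at least $2d-2$ to $\Phi$ before the
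exchange and at most $2d-3$ after it.
\end{proof}

\section{A Markov basis for conditional independence with a subtable
effect}
\label{sec:basis}

Take distinct rows $i_1,\dots,i_m$ and distinct columns $j_1,\dots,j_m$
in one stratum, where $m\ge2$. The array with $+1$ at $(i_t,j_t)$ and
$-1$ at $(i_t,j_{t+1})$, indices modulo $m$, is a \emph{loop} of degree
$m$. Its \emph{weight} is the sum of its entries over $S$. It is a
\emph{chordless loop in $S$} if its $2m$ cells are exactly the cells of
$S$ in the $m\times m$ subtable that it spans. Chordless loops in the
complement $S^C$ are defined in the same way.

We use five types of moves. The loops in a sum may lie in the same
stratum or in different strata.
\begin{itemize}
\item Type I: a loop of degree at most four and weight zero.
\item Type II: a sum of two loops of degree two with weights $(1,-1)$ or
$(2,-2)$.
\item Type III: a sum of three loops of degree two with weights
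$(2,-1,-1)$ or $(-2,1,1)$.
\item Type IV: a sum of two loops of degree three with weights $(3,-3)$.
\item Type V: a chordless loop in $S$ or in $S^C$ of degree at least
five.
\end{itemize}

\begin{theorem}\label{thm:basis}
Let $\Delta$ have two generators and let $S$ be any set of cells.
\begin{enumerate}
\item[(i)] The moves of Types I--V form a Markov basis. They join any
two tables $x,y$ of a fiber in at most $2|x-y|$ steps.
\item[(ii)] The moves of Types I--IV connect every non-extreme fiber.
\end{enumerate}
If $K=1$, Types III and IV can be omitted from both statements.
\end{theorem}

We prove this in terms of matchings. Call a neutral exchange
\emph{short} if it has degree at most four. When $K>1$, we also call it
short if it is a succession of three switches with weights
$\pm(2,-1,-1)$, or if it flips two disjoint alternating hexagons which
give loops of weights $3$ and $-3$. A \emph{long} exchange flips an
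alternating cycle of length at least ten which has only one color and no
chord of that color.

\begin{proposition}\label{prop:reduce}
If $M\ne N$ and $w(M)=w(N)$, then some short or long exchange on $M$ or
on $N$ decreases $\Phi(M,N)$.
\end{proposition}

\begin{proof}
Suppose that there is no such exchange. Then no exchange of degree at
most four covered by Lemma \ref{lem:phi} is neutral. The supposition is
unchanged if we interchange $M$ and $N$, the two colors, or rows and
columns.

\medskip\noindent
{\bf Step 1} (every cycle has both colors).
Suppose that a cycle is blue. If it has no blue chord, let $Z$ be the
cycle itself. Otherwise take a shortest path of the cycle whose ends
are joined by a blue chord, and let $Z$ be this path together with the
chord. The path has odd length, so $Z$ alternates with respect to $M$
or $N$. In both cases $Z$ has no blue chord. Flipping $Z$ is a short
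or long exchange which creates a common edge, a contradiction.

\medskip\noindent
{\bf Step 2} (the switch at an edge).
Let $g$ be an edge of a cycle. Its two neighbors $e,h$ on the cycle
belong to the other matching. The \emph{switch at $g$} replaces $e,h$
by $g$ and the \emph{closing edge} $g^*$, which joins the far ends of
$e$ and $h$. Its weight
\[
\delta(g)=w(g)+w(g^*)-w(e)-w(h)
\]
is not zero. This leaves the following possibilities.
\begin{equation}\label{eq:delta}
\begin{array}{c|cccccc}
w(e)w(g)w(h)&000&110,\,011&010&111&001,\,100&101\\ \hline
\delta(g)&1&1&1\text{ or }2&-1&-1&-1\text{ or }-2
\end{array}
\end{equation}
We call $g$ \emph{single} if $|\delta(g)|=1$ and \emph{double} if
$|\delta(g)|=2$. An edge is double exactly when its closing edge has
its color and both its neighbors have the other color.

Two distinct cycle edges of the same matching are \emph{separated} if
they have no common neighbor. The switches at separated edges can be
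made together. Hence
\begin{equation}\label{eq:sep}
\delta(g)+\delta(g')\ne0\qquad\text{if $g$ and $g'$ are separated.}
\end{equation}

\medskip\noindent
{\bf Step 3} (no run has length two).
A \emph{run} is a maximal path of one color in a cycle. Note that a
cycle of length at most eight cannot have equally many red edges in $M$
and in $N$, since we could flip it. So a cycle with a run of length two
has length at least six.

In such a cycle, five consecutive edges $g_t=v_{t-1}v_t$, $1\le t\le5$,
cannot have the colors $1,0,0,1,0$. Indeed, $\delta(g_3)=-1$ would show
that $v_1v_4$ is blue. If $v_0v_5$ is red, the switch of $g_1$ and
$g_5$ is neutral. If $v_0v_5$ is blue, replacing $g_1,g_3,g_5$ by
$g_2,g_4,v_0v_5$ is neutral. Both exchanges decrease $\Phi$. By
symmetry, every run next to a run of length two has length at least two.

We may therefore assume that consecutive edges $g_0,\dots,g_5$ have the
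colors $1,1,0,0,1,1$. They do not form the whole cycle, by the first
paragraph of this step. Thus $g_1$ and $g_5$ are separated. Since
$\delta(g_1)=1$, (\ref{eq:delta}) and (\ref{eq:sep}) show that the next
edge $g_6$ is blue. So $g_4,g_5$ is again a run of length two.
Repeating the argument, all runs of the cycle have length two. The
cycle then has equally many red edges in $M$ and in $N$, so its length
is at least twelve. Now $g_1$ and $g_7$ are separated and
$\delta(g_7)=-1$, contrary to (\ref{eq:sep}).

\medskip\noindent
{\bf Step 4} (signs of vertices).
Write $M(v)$ and $N(v)$ for the edges at a vertex $v$. Call $v$
\emph{positive} if $M(v)$ is blue and $N(v)$ is red, and \emph{negative}
in the opposite case. Signed vertices exist by Step 1. Since
$w(M)=w(N)$, there are equally many of each sign.

Let $v$ be positive and $u$ negative, and suppose that $N(v)$ and $N(u)$
have a common neighbor $f$. If $f$ is blue, the consecutive edges
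$N(v),f,N(u),M(u)$ have the colors $1,0,0,1$. If $f$ is red, then
$M(v),N(v),f,N(u)$ have the colors $0,1,1,0$. Step 3 excludes both, so
$N(v)$ and $N(u)$ are separated. By (\ref{eq:delta}) we have
$\delta(N(v))>0>\delta(N(u))$. By (\ref{eq:sep}), exactly one of
$N(v),N(u)$ is double. In the same way exactly one of $M(v),M(u)$ is
double.

This holds for every positive $v$ and every negative $u$. Up to
interchanging the matchings or the colors, two cases remain.

\medskip\noindent
{\bf Case 1} (all edges at positive vertices are double, and all edges
at negative vertices are single).
Both ends of a double edge have the same sign. Hence a cycle with a
positive vertex has only positive vertices and only double edges.
Suppose that its length is $2m$ with $m\ge3$. A switch of two of its
$M$-edges inserts at least one red edge, and the $m$ switches at its
$N$-edges insert two each. Different pairs of $M$-edges insert
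different edges. So the $K_{m,m}$ spanned by the cycle has at least
$\binom m2+m$ red edges. By symmetry it has at least as many blue
edges. This gives $m^2+m$ edges, which is impossible.

Thus the positive vertices form 4-cycles, and the number of negative
vertices is a positive multiple of four. Fix a positive 4-cycle $Q$.

\medskip\noindent
{\bf Case 1-1} ($K>1$).
Suppose that two negative vertices lie in different cycles, or at
distance at least three in a cycle of length at least eight. Then their
$N$-edges are separated or their $M$-edges are separated. The switches
at these two edges and the switch in $Q$ on the same matching have
weights $(-1,-1,2)$ or $(1,1,-2)$. Each decreases $\Phi$, a
contradiction.

A cycle of length at least eight has no four vertices at mutual distance
at most two. A 4-cycle with four negative vertices would have double
edges. So there are exactly four negative vertices, and they lie on a
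hexagon. Flipping this hexagon in $M$ has weight $-2$. The flip
consists of the switch at the $N$-edge of a negative vertex, of weight
$-1$, followed by another switch of weight $-1$. Together with the
switch in $Q$ this is again a short exchange decreasing $\Phi$.

\medskip\noindent
{\bf Case 1-2} ($K=1$).
We may assume that some row vertex is negative. Number the vertices so
that $Q$ has rows and columns $1,2$, row $3$ is negative, and
\[
(1,1),(2,2),(3,3),(4,4)\in M,\qquad (1,2),(2,1),(3,4),(r,3)\in N,
\]
where possibly $r=4$. Then $w_{11}=w_{22}=w_{34}=0$ and
$w_{12}=w_{21}=w_{33}=1$. The edges at row $3$ are single, so
$w_{43}=w_{44}$ and $w_{r3}=w_{r4}$.

Let $\{a,b\}=\{1,2\}$ and $j\in\{3,4\}$. In $M$ replace
$(1,1),(2,2),(3,3)$ by $(a,b),(3,a),(b,j)$, and if $j=4$ also replace
$(4,4)$ by $(4,3)$. In $N$ replace $(1,2),(2,1),(3,4)$ by
$(a,a),(3,b),(b,j)$, and if $j=3$ also replace $(r,3)$ by $(r,4)$.
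Each of these exchanges creates a common edge, so neither is neutral.
This means
\[
w_{3a}+w_{bj}\ge1,\qquad w_{3b}+w_{bj}\le1 .
\]
The two left sides have the same sum over the two choices of $(a,b)$, so
equality holds throughout. Hence $w_{13},w_{14},w_{23},w_{24}$ are all
equal.

If they equal $0$, the triples
\[
\{(1,3),(2,2),(3,4)\},\quad\{(1,2),(2,3),(3,4)\},\quad
\{(1,2),(2,4),(3,3)\}
\]
have weights $0,1,2$, and each contains an edge of $N$. The triple of
weight $1+w_{44}-w_{41}$, together with $(4,1)$, is a neutral
replacement for the four listed edges of $M$. If they equal $1$, the
triples
\[
\{(1,1),(2,3),(3,4)\},\quad\{(1,1),(2,4),(3,3)\},\quad
\{(1,4),(2,1),(3,3)\}
\]
have weights $1,2,3$, and each contains an edge of $M$. The triple of
weight $2+w_{r3}-w_{r2}$, together with $(r,2)$, is a neutral
replacement for the four listed edges of $N$. In both cases we have a
contradiction.

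\medskip\noindent
{\bf Case 2} (at every signed vertex the red edge is double and the blue
edge is single).
An end edge of a red run is double, so all red runs have length one.
Suppose that a blue edge $f$, say in $N$, has two blue neighbors. Then
$\delta(f)=1$. Let $e$ be the $M$-edge at a negative vertex. Its
neighbors $g,g'$ have $\delta=-1$, so by (\ref{eq:sep}) each of them has
a common neighbor with $f$. The cycle is therefore a hexagon
$e,g,h,f,h',g'$ whose only red edge is $e$. The opposite edges $g$ and
$h'$ have the same closing edge. By (\ref{eq:delta}) this edge is both
blue and red, which is absurd.

Together with Step 3, this shows that the colors alternate on every
cycle. So every cycle is entirely positive or entirely negative. There
is no 4-cycle, because its blue edges would be double.

\medskip\noindent
{\bf Case 2-1} ($K>1$).
If there are two negative cycles, or one of length at least eight, then
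$N$ has two separated edges with $\delta=-1$. We combine their switches
with the switch at an $N$-edge of a positive cycle, which has weight
$2$, and obtain a contradiction. The same holds with the signs
interchanged. So the cycles are one positive hexagon and one negative
hexagon. Every chord of these hexagons closes a red double edge and is
red. Hence the blue edges among the vertices of each hexagon form a
perfect matching, and no two of these vertices are copies of the same
row or column. The hexagons give loops of weights $3$ and $-3$, and a
short exchange turns $M$ into $N$.

\medskip\noindent
{\bf Case 2-2} ($K=1$).
Number the vertices so that $M=\{(i,i)\}$ and $N=\{(i,i^+)\}$. Let $i$
range over the indices of a positive cycle, and $j$ over those of a
negative cycle. Consider three exchanges on $M$:
\begin{itemize}
\item replace $(i,i),(i^+,i^+),(j,j)$ by $(i,i^+),(i^+,j),(j,i)$;
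\item replace $(i,i),(j,j),(j^+,j^+)$ by $(j,j^+),(j^+,i),(i,j)$;
\item switch $(i,i)$ and $(j,j)$, and make the switch at
$(j^+,j^{++})$, which has weight $-1$.
\end{itemize}
The last one is possible because $j^{++}\ne j$. Each creates a common
edge, so none is neutral. Thus
\[
w_{i^+j}+w_{ji}\ge1,\qquad w_{ij}+w_{j^+i}\le1,\qquad w_{ij}+w_{ji}\le1 .
\]
The three left sides have the same sum over all $i,j$, so equality holds
throughout. It follows that $w_{i^+j}=w_{ij}$ and
$w_{i^+j}+w_{j^+i}=1$. Then replacing $(i,i),(i^+,i^+),(j,j),(j^+,j^+)$
by $(i,i^+),(i^+,j),(j,j^+),(j^+,i)$ is neutral and creates common
edges. This is the final contradiction.
\end{proof}

The next lemma removes the long exchanges from non-extreme fibers. The
idea is to borrow weight from outside the cycle, after which the cycle
can be changed piece by piece.

\begin{lemma}\label{lem:borrow}
Let $M$ and $N$ differ by a long exchange of degree $m$ along a blue
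cycle. Suppose that $G$ has a perfect matching $M^*$ with
$w(M^*)<w(M)$. Then $M$ and $N$ are joined by a sequence of short
exchanges and of long exchanges of degree less than $m$.
\end{lemma}

\begin{proof}
It suffices to change $M$ and $N$ by short exchanges so that they agree
outside some subgraph $K_{m,m}$ and are perfect matchings of weight $1$
or $2$ on it. We can then apply Proposition \ref{prop:reduce}
repeatedly within this subgraph. A long exchange of degree $m$ does not
occur there, since it requires weight $0$ or $m$, and $m\ge5$.

Let $H$ be the $K_{m,m}$ spanned by the cycle. All chords of the cycle
are red. So a switch of two $M$-edges of $H$ has weight $1$ if they
have a common neighbor on the cycle, and weight $2$ otherwise. Both
weights occur, and a switch of weight $1$ can be chosen to avoid any
given edge. The same holds for $N$.

Since $w(M^*)<w(M)$, some vertex lies on a red edge $e\in M$ and a blue
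edge $g\in M^*$. The edge $e$ is outside $H$ and belongs to $N$. Let
$u$ be the other end of $g$. The switch of $e$ and $M(u)$ inserts $g$.
Its weight is at most zero, and it increases $|M\cap M^*|$. If $u$ is
outside $H$ and the switch is neutral, apply it to both $M$ and $N$ and
start again. After finitely many repetitions we reach one of two cases.

\medskip\noindent
{\bf Case 1} ($u$ is outside $H$ and the switch has weight $-1$ or
$-2$). Apply it to each of $M$ and $N$, together with a switch inside
$H$ of the opposite weight. The resulting matchings agree outside $H$
and have weight $1$ or $2$ on $H$.

\medskip\noindent
{\bf Case 2} ($u$ is in $H$). Then $e$ lies in the stratum of $H$, and
together they span a subgraph $H'=K_{m+1,m+1}$. The switch of $e$ and
$M(u)$ has weight $0$ or $-1$. Apply it to $M$, in the latter case
together with a switch of weight $1$ in $H$ avoiding $M(u)$. Treat $N$
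in the same way, using $N(u)$. Both resulting matchings contain the
blue edge $g$. They agree outside $H'$ and have weight $1$ on the
$K_{m,m}$ obtained from $H'$ by deleting the ends of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
We translate exchanges into moves. An integer array with zero margins
is a sum of loops without cancellation of signs, as one sees by
following entries of alternating sign along rows and columns. Hence a
neutral exchange of degree at most four changes the table by at most two
successive moves of Types I and II. A switch of non-zero weight gives a
loop of degree two, so the other short exchanges give moves of Types III
and IV. In the cycle of a long exchange, different vertices have
different sets of neighbors in the color of the cycle. They are
therefore copies of different rows and columns, and the exchange gives a
move of Type V.

We can represent $x,y$ by matchings with $\Phi\le|x-y|$, so Proposition
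\ref{prop:reduce} proves (i). In a non-extreme fiber, Lemma
\ref{lem:borrow} applies to every blue long exchange, and with the
colors interchanged to every red one. By induction on the degree, every
long exchange can be replaced by short exchanges. This proves (ii).
For $K=1$ all short exchanges have degree at most four.
\end{proof}

The fiber of the positive part of a Type V move consists of its positive
part and its negative part. Hence, up to sign, the moves of Type V
belong to every Markov basis.

\section{General hierarchical models}
\label{sec:general}

We regard a table as a list of individuals, each having a level of every
variable. The following is a simple case of the lifting of moves along
a decomposition \citep{DSu,HST}.

\begin{lemma}\label{lem:lift}
Let $v\notin T$ lie in only one generator $F$. Let $x$ be a table and
$x'$ its marginal on $V\setminus\{v\}$.
\begin{enumerate}
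\item[(i)] If $y'$ is in the fiber of $x'$ for
$\Delta|_{V\setminus\{v\}}$, then $y'$ is the marginal of a table $y$ in
the fiber of $x$ with $|x-y|=|x'-y'|$.
\item[(ii)] The tables in the fiber of $x$ with marginal $x'$ are
connected by moves of degree two.
\end{enumerate}
\end{lemma}

\begin{proof}
The individuals removed and those inserted in passing from $x'$ to $y'$
can be paired so that partners agree on $F\setminus\{v\}$. Choose the
removed individuals in $x$ and hand their levels of $v$ to their
partners. This proves (i). Two tables as in (ii) differ by a
permutation of the levels of $v$ among individuals who agree on
$F\setminus\{v\}$. Such a permutation is a product of transpositions of
the same kind, and these preserve the margins and $x_S$.
\end{proof}

Repeated use of this lemma with Theorem \ref{thm:basis} gives a Markov
basis in all the finite cases of Theorem \ref{thm:main}.

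\begin{corollary}
Suppose that the core $\Delta|_U$ has two generators. Then a Markov
basis is formed by the moves of degree two and the moves whose
$U$-marginal is a move of Types I--V of the same degree.
\end{corollary}

We turn to cores with at least three generators. The \emph{graph} of
$\Delta$ joins two variables if they lie in a common generator. The
model is \emph{decomposable} if this graph is chordal and the generators
are its maximal cliques. A vertex is \emph{simplicial} if it lies in
only one maximal clique. We use two standard facts on chordal graphs
\citep{BP}. First, the maximal cliques can be arranged in a tree so
that those containing any given vertex form a subtree. Second, a
chordal graph which is not complete has two non-adjacent simplicial
vertices.

\begin{lemma}\label{lem:obstruction}
If the core has at least three generators, then there is a set
$U\subseteq V$ of one of the following kinds:
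\begin{enumerate}
\item[(a)] $U\subseteq T$, and $\Delta|_U$ consists of three singletons;
\item[(b)] $\Delta|_U$ consists of the edges of a path $v_0,\dots,v_r$
with $r\ge3$ and $v_0,v_r\in T$;
\item[(c)] $\Delta|_U$ consists of the edges of a cycle of length at
least four;
\item[(d)] $|U|\ge3$, and $\Delta|_U$ consists of all subsets of $U$ of
size $|U|-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the graph of $\Delta$ is not chordal, we have (c). If some clique is
contained in no generator, a minimal such clique gives (d). So let
$\Delta$ be decomposable. The core then consists of the maximal cliques
of an induced chordal subgraph $\Gamma$, all of whose simplicial
vertices are in $T$. Delete from $\Gamma$ the vertices lying in every
maximal clique. This changes neither the number of maximal cliques nor
the set of simplicial vertices.

Three pairwise non-adjacent simplicial vertices give (a), so suppose
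that there are no such three. If $\Gamma$ were disconnected, the second
fact would force it to consist of two complete components, and it would
have only two maximal cliques. So $\Gamma$ is connected. Every leaf of
the clique tree contains a simplicial vertex, so the tree is a path.
Take a simplicial vertex in each of its two ends. These two vertices
are not adjacent. A common neighbor would lie in both end cliques, and
hence in all maximal cliques, so they have none. A shortest path
between them gives (b).
\end{proof}

\begin{theorem}\label{thm:unbounded}
Suppose that the core has at least three generators. For every integer
$h\ge1$ there are sets of levels, a $T$-subtable $S$ and two tables
$x,y$ in one fiber with the following properties.
\begin{enumerate}
\item[(i)] Among the tables with the margins of $x$, the sum over $S$
takes a value at most $x_S-h$ and a value at least $x_S+h$.
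\item[(ii)] In every sequence of tables from $x$ to $y$ with these
margins, and with sums over $S$ within $h$ of $x_S$, some consecutive
difference has degree greater than $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $U$ from Lemma \ref{lem:obstruction}.

\medskip\noindent
{\bf Case 1} ($U$ is of kind (a) or (b)).
Keep the variables outside $U$ at a single level. Let $m=12h$ and
$E=\mathbb Z_m\times\mathbb Z_m$, and put $\rho(i,j)=(i,j+1)$ and
$\lambda(i,j)=(i+1,j)$. For permutations $\phi,\psi$ of $E$, let the
table $x[\phi,\psi]$ have one individual for each $e=(i,j)\in E$, placed
in the cell
\[
(\phi e,\,e,\,\psi e)\ \text{ in (a)},\qquad
(\phi e,\,i,\,j,\dots,j,\,\psi e)\ \text{ in (b)}.
\]
In both cases the cell determines $e$. In (a), the tables with the
margins of $x[\mathrm{id},\mathrm{id}]$ are all the $x[\phi,\psi]$. In
(b), they are those for which $\phi$ preserves the first coordinate and
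$\psi$ the second. In both cases they include $x[\rho,\lambda]$.

In (a) let $S^C$ consist of the cells $(f,f,f)$ and
$(\rho f,f,\lambda f)$ for $f\in E$. In (b) let $S^C$ consist of the
cells in which $(v_0,v_r)$ has the levels $(f,f)$ or
$(\rho f,\lambda f)$ for some $f\in E$. Then $S$ is a $T$-subtable.
For a table with the above margins, say that $e$ has \emph{state} $0$ if
$(\phi e,\psi e)=(e,e)$, and state $1$ if
$(\phi e,\psi e)=(\rho e,\lambda e)$. The individuals without a state
are exactly those in $S$. In (b) this holds because the conditions on
$\phi$ and $\psi$ force $f=e$.

If $e$ has state $1$, then neither $\rho e$ nor $\lambda e$ has state
$0$, since $\phi$ and $\psi$ are injective. Call a row or a column of
$E$ \emph{clean} if all its points have a state. The state is then
constant on it. If the sum over $S$ is at most $m/4$, there are clean
rows and clean columns. Every row meets every column, so they all have
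the same state, which we call the state of the table. Two such tables
have at least $m/2$ rows which are clean in both. If their states
differ, their difference therefore has degree at least $m^2/2>h$.

Let $k\le m$ be even. In $x[\mathrm{id},\mathrm{id}]$ or in
$x[\rho,\lambda]$, interchange the values of $\phi$ on $k/2$ disjoint
pairs of points in one row of $E$. Exactly these $k$ points lose their
state. For $k=2h$ we obtain tables $x,y$ in one fiber with states $0$
and $1$. The choices $k=0$ and $k=4h$ prove (i). Since $3h=m/4$, every
table of a sequence as in (ii) has a state. The state must change at
some step, which proves (ii).

\medskip\noindent
{\bf Case 2} ($U$ is of kind (c) or (d)).
We start from a version of the familiar long moves for
$m\times m\times2$ tables \citep{DS}. Let $m\ge\max(3,h)$, and give two
adjacent variables $a,b\in U$ the levels $\mathbb Z_m$. In (c) let all
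other variables of $U$ carry one and the same bit. In (d) let each of
them carry its own bit. Consider the cells of this form in which
$(a,b)$ has the levels $(i,i+s)$, with $i\in\mathbb Z_m$ and
$s\in\{0,1\}$. For $p=0,1$, let $x^p$ be the indicator of those cells
for which $s$ plus the bit or bits has parity $p$.

The tables $x^0$ and $x^1$ have the same margins for $\Delta|_U$. Any
table with these margins is supported on the cells considered. If two
of these cells differ only in $a$, only in $b$, or only in one bit, a
margin forces their entries to add up to one. These pairs form a
connected graph. Hence $x^0$ and $x^1$ are the only tables with these
margins. Their difference has degree at least $2m$.

Extend $x^0,x^1$ to $V$ by keeping the other variables at one level.
Now give every variable two new levels $0'$ and $1'$. Let $y^p$ be the
indicator of the cells which have only new levels, equal $0'$ outside
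$T$, and contain a number of $1'$s of parity $p$. No generator contains
$T$, so $y^0$ and $y^1$ have the same margins. Let $S$ be the set of
cells equal to $0'$ on all of $T$, and put
\[
x=x^0+h(y^0+y^1),\qquad y=x^1+h(y^0+y^1).
\]
Then $x_S=y_S=h$, and the tables $x^0+2hy^1$ and $x^0+2hy^0$ prove (i).
The graph of $\Delta|_U$ is connected. So in any table with these
margins, each individual has only old levels or only new levels on $U$.
The old part of the $U$-marginal is therefore $x^0$ or $x^1$. A step
which changes it has degree at least $2m>h$, and this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The infinite case follows from Theorem \ref{thm:unbounded}. Let the
core be $\{F_1,F_2\}$. The marginal of a table in a non-extreme fiber
lies in a non-extreme fiber for the core. Hence Theorem
\ref{thm:basis}(ii) and Lemma \ref{lem:lift} give $D\le6$, and $D\le4$
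if $F_1\cap F_2=\emptyset$.

For the lower bounds choose $a\in F_1\setminus F_2$ and
$b\in F_2\setminus F_1$. Both are in $T$, because they cannot be
deleted from the core. We keep all variables not mentioned at a single
level. First let $a,b$ index a $2\times3$ table with
$S=\{(1,1),(2,2)\}$, row sums $(2,2)$ and column sums $(1,1,2)$, as in
\citet{HTYsub}. The sum over $S$ takes the values $0,1,2$. The fiber
with sum $1$ consists of
\[
\begin{matrix}1&1&0\\0&0&2\end{matrix}\qquad\text{and}\qquad
\begin{matrix}0&0&2\\1&1&0\end{matrix}\ .
\]
Hence $D\ge4$.

If there is a variable $c\in F_1\cap F_2$, give it three levels. For
each of them reserve two levels of $a$ and two levels of $b$, with
margins one in that stratum and zero in the others. Let $S$, as a set
of level pairs of $(a,b)$, consist of the diagonal of the first
$2\times2$ block and one cell of each of the other two blocks. There
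are eight tables with these margins, and their sums over $S$ are
$2\epsilon_1+\epsilon_2+\epsilon_3$ for $\epsilon\in\{0,1\}^3$. The
fiber with sum $2$ is non-extreme and consists of the tables for
$\epsilon=(1,0,0)$ and $(0,1,1)$. Their difference has degree six.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}
For three-way tables and arbitrary subtables, $D=4$ for the model
$[12][3]$ and $D=6$ for $[12][23]$. For $[1][2][3]$ and $[12][13][23]$
we have $D=\infty$. The position of the effect matters. For the Markov
chain model $[12][23][34]$, an effect depending on variables $1$ and $3$
has core $[12][23]$ and $D=6$, while an effect depending on variables
$1$ and $4$ has $D=\infty$.
\end{example}

\begin{example}
Let two raters classify subjects into $R\ge3$ categories in each of
$K\ge2$ populations, and let $S$ be the union of the $K$ diagonals.
This is the stratified form of the common diagonal effect model of
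\citet{HTY}. An $m\times m$ subtable of a stratum has at most $m$ cells
in $S$. A chordless loop requires $2m$ or $m(m-2)$ such cells, so Type
V does not occur, and Types I--IV form a Markov basis.

Degree six is necessary here. Take two $3\times3$ strata with all
margins one and $x_S=3$. A $3\times3$ permutation matrix has trace $0$,
$1$ or $3$. So one stratum is the identity and the other has a zero
diagonal, and interchanging their roles requires a move of degree six.
\end{example}

\begin{example}
For two generators, the conditional test can be run without listing any
moves. The number of perfect matchings of $G$ giving a table $x$ is
proportional to $1/\prod_i x(i)!$. Hence the uniform distribution on
the matchings of weight $x_S$ induces the conditional distribution on
the fiber. Choose $j$ uniformly from $\{0,\dots,4\}$. Then $j$ times,
choose a uniformly random pair of row vertices in a common stratum and
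interchange their partners. Accept the result if its weight is
unchanged. This chain is symmetric and aperiodic. Every short exchange
is a succession of at most four switches, so by the proof of Theorem
\ref{thm:basis} the chain is irreducible for every non-extreme fiber and
every $S$.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

We have determined the hierarchical models for which an arbitrary
subtable effect can be tested, outside the extreme fibers, with moves of
bounded degree. For these models we have given Markov bases.

It is essential that the added covariate takes only two values.
Consider a two-way table with unit margins whose rows and columns are
covered by $2h$ disjoint cycles of length $2m$. Give score $1$ to one
cell of each cycle, score $0$ to the other cells of the cycles, and
score $2$ to all remaining cells. Take a table supported on the cycles
with total score $h$. There are several such tables, and the totals $0$
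and $2h$ also occur. A step of degree less than $m$ which alters the
rows of a cycle must put a cell of score $2$ into one of these rows.
Every such step therefore increases the total score, and the table is
isolated in its fiber. So for scores in $\{0,1,2\}$ no bound on the
degree exists, even for two-way tables.

Our results concern connectivity, and they give no bound on mixing
times. Also, Theorem \ref{thm:main} lets the numbers of levels of all
variables grow. It would be useful to know how the classification
changes when some of these numbers are held fixed.

\end{document}
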